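# Monotone allocation of multiple defensive resources with nonlinear damage and multiple attacks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how a defender's equilibrium allocation of several resources among several sites responds to larger budgets in a zero-sum game. For linear damage and a single attack, Golany, Goldberg and Rothblum proved that when one budget increases, the corresponding resource need not be withdrawn from any site. We allow any number of budgets to increase, convex damage functions that satisfy a substitutability condition, and an attacker with bounds on the attack at each site and on the total attack. We show that the equilibrium allocation nearest to the old one withdraws nothing of at least one of the increased resources. For a single attack, a weaker substitutability condition suffices, and the withdrawals of all resources, valued at the old shadow prices, obey a sharp bound. Both conditions are necessary: any convex damage function that violates one of them destroys monotonicity in a game of the corresponding type with two further, linear sites. Finally, we determine exactly which polymatroid action sets of the attacker preserve monotonicity.

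**Keywords** Multiple resource allocation · Nash equilibria · Allocation monotonicity · Substitutes · Polymatroids

## 1 Introduction

The response of an optimal allocation to changes in supply is a long-standing subject in Operations Research. Luss (1992) gives a parametric analysis of minimax allocation, Granot and Veinott (1985) study the direction and size of changes in network flows, and Topkis (1998) develops the lattice methods behind many results of this kind. The question matters in defense planning because budgets arrive in stages and installed defenses are costly to move.

Golany et al. (2012) considered a zero-sum game in which a defender divides $m$ resources among $n$ sites and an attacker strikes at most one site. Damage decreases linearly in the resources until it reaches zero. They showed that with two resources a larger budget can force a relocation. Their main result (Theorem 1) is a weak form of monotonicity: if exactly one resource becomes more plentiful, then some new equilibrium gives every site at least as much of that resource as before. They proposed multiple attacks and more general convex damage functions as subjects for further work. Korzhyk et al. (2011) compute equilibria under multiple attacks by gradually raising the budget of a single type of defensive resource. We know of no later strengthening of the theorem for several types.

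The current paper strengthens that theorem and determines the limits of its validity. In the original model, we let any number of budgets increase and identify a suitable new equilibrium, namely the one nearest to the old allocation. At least one of the increased resources is then withdrawn from no site. Further, the resources can be ordered so that, at the old shadow prices, whatever a site loses of one resource is covered by its net gain of earlier ones. It follows that the value withdrawn of any resource is at most the value of the budget increase. An example shows that this bound is sharp and that no more than one resource can be guaranteed to stay in place.

These conclusions hold, under a single attack, for a class $\mathcal N$ of convex damage functions. The guarantee for one resource also holds for a subclass $\mathcal G$ when the attacker has site-by-site bounds and one overall budget. This subclass contains every convex decreasing function of a nonnegative weighted sum of the resources. We prove that neither class can be enlarged, and that among polymatroid attackers these are essentially the only ones for which monotonicity holds.

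The two classes express familiar notions of substitutable and normal inputs. The connection between substitutes and lattice properties of dual functions is developed by Ausubel and Milgrom (2002) and Galichon et al. (2025, 2026), and normal demand is characterized by Dziewulski and Quah (2024). The comparative statics in those works concern the choices of one agent or equilibrium prices, whereas ours concern the share of each site in a game. Ranking resources by their relative price changes is a classical device (Arrow and Hahn 1971). Our main step is to combine it with a quadratic penalty that gives each site its own prices, which resolves ties consistently across sites. The necessity results are in the spirit of the maximal domain theorem of Gul and Stacchetti (1999).

The next section introduces the model, and Section 3 examines substitution at a single site. Section 4 proves the main result, and Section 5 establishes the necessity of its assumptions.

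## 2 The model

We write $\mathbb R_\oplus$ for the nonnegative reals and $e_j$ for a unit vector. Vector inequalities, the positive part $(\cdot)_+$, the maximum $\vee$ and the minimum $\wedge$ are taken coordinatewise. In particular, $p>0$ means that every coordinate is positive. For a vector $w$ and an index set $S$, let $w(S)\equiv\sum_{i\in S}w_i$.

The sites are indexed by $N=\{1,\dots,n\}$ and the resources by $M=\{1,\dots,m\}$. Given budgets $C\in\mathbb R^m_\oplus$, the defender selects an allocation from

$$\mathcal X(C)\equiv\Big\{x\in\mathbb R_\oplus^{n\times m}\ \Big|\ \sum_{i\in N}x_{ij}\le C_j\text{ for all }j\in M\Big\}.\tag{1}$$

The row $x_i$ is the bundle given to site $i$. An attack on this site causes damage $d_i(x_i)$. Throughout, a *damage function* is a continuous, convex and weakly decreasing function $d:\mathbb R^m_\oplus\to\mathbb R_\oplus$. It is called *linear* if $d(z)=(b-a\cdot z)_+$ with $b>0$ and $a\ge0$.

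The attacker simultaneously selects a vector from

$$\mathcal W\equiv\{w\in\mathbb R^n\mid \ell\le w\le u,\ w(N)\le W\},\tag{2}$$

where $0\le\ell\le u$ and $\ell(N)\le W$. With $\ell=0$ and $u=(1,\dots,1)$, this is an attacker with $W$ *teams*, and $W=1$ is the case of a *single attack*. Positive lower bounds represent non-strategic threats, and $\ell=u$ gives the non-competitive problem. Other polytopes $\mathcal W\subseteq\mathbb R^n_\oplus$ appear only in Theorem 3, and the definitions below apply to them as well.

The attacker's payoff and the defender's worst-case loss are

$$U(x,w)\equiv\sum_{i\in N}w_id_i(x_i)\quad\text{and}\quad\Psi(x)\equiv\max_{w\in\mathcal W}U(x,w).\tag{3}$$

By the minimax theorem, Nash equilibria exist and are exactly the pairs of optimal strategies of the two players. Hence the defender's *equilibrium allocations* form the nonempty, compact and convex set $E(C)\equiv\operatorname{argmin}_{x\in\mathcal X(C)}\Psi(x)$.

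We call $p\in\mathbb R^m_\oplus$ a *price vector* of $x\in E(C)$ if, for some Nash equilibrium $(x,w)$,

$$x_i\in\operatorname*{argmin}_{z\ge0}\{p\cdot z+w_id_i(z)\}\ \text{ for all }i,\qquad \sum_{i\in N}x_{ij}=C_j\ \text{ whenever }p_j>0.\tag{4}$$

These are the Lagrange multipliers of the budgets. They exist when $C>0$, by Slater's condition, and for every $C$ when the damage functions are linear.

The game is *weakly monotone* if for all $C\ge0$, $q\in M$, $\delta>0$ and $x\in E(C)$, some $\bar x\in E(C+\delta e_q)$ has $\bar x_{iq}\ge x_{iq}$ for all $i\in N$. In these terms, Theorem 1 of Golany et al. (2012) states that single-attack games with linear damage functions are weakly monotone.

## 3 Substitution among resources at a single site

For a damage function $d$, let $\Theta\equiv\{\theta\mid\theta\ge d(z)\text{ for some }z\}$. For $p\in\mathbb R^m_\oplus$, $\theta\in\Theta$ and $\omega\ge0$, define

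$$c(p,\theta)\equiv\inf\{p\cdot z\mid z\ge0,\ d(z)\le\theta\},\qquad \varphi(p,\omega)\equiv\inf_{z\ge0}\{p\cdot z+\omega d(z)\}.\tag{5}$$

Both infima are attained when $p>0$. Recall that $F$ is *supermodular* if $F(\pi\wedge\pi')+F(\pi\vee\pi')\ge F(\pi)+F(\pi')$ for all $\pi,\pi'$. We write

- $d\in\mathcal N$ if $c$ is supermodular in $(p,-\theta)$;
- $d\in\mathcal G$ if $\varphi$ is supermodular in $(p,\omega)$.

The letters stand for net and gross substitutes. Under the first condition, the cheapest bundle that meets a damage target uses weakly more of a resource when the other resources become dearer or the target is tightened. The second condition says the same of the bundle that minimizes cost plus expected damage, with a higher attack probability in place of a tighter target.

The next proposition records elementary properties of the two classes. Its proof is given in Appendix B.

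**Proposition 1**

(a) *Let $d(z)=f(\sum_{j\in M}g_j(z_j))$, where $f,g_j:\mathbb R_\oplus\to\mathbb R_\oplus$ are continuous, $f$ is convex and weakly decreasing, and each $g_j$ is concave and weakly increasing. Then $d\in\mathcal G$.*

(b) *$\mathcal G\subseteq\mathcal N$.*

(c) *A maximum of members of $\mathcal N$ that depend on disjoint sets of resources belongs to $\mathcal N$.*

(d) *Both classes are preserved when a resource is deleted, that is, fixed at zero.*

Part (a) covers linear damage, exponential damage $be^{-a\cdot z}$, and convex piecewise linear damage functions of $a\cdot z$. Part (c) covers a site with several separately defended entrances, of which the attacker uses the weakest.

*Example 1* The function $\max\{(1-z_1)_+,(1-z_2)_+\}$ is in $\mathcal N$. It is not in $\mathcal G$, because $\varphi(p,\omega)=\min\{p_1+p_2,\omega\}$ is not supermodular. The function $(1-z_1-z_2)_++(1-z_1)_+$ is not in $\mathcal N$, because $c(p,0)-c(p,1)=p_1-\min\{p_1/2,p_2\}$ is not weakly increasing in $p_2$.

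The following lemma compares optimal bundles at two price vectors. Its proof is given in Appendix C.

**Lemma 1** *Let $p,\bar p\in\mathbb R^m_\oplus$, $\lambda\ge0$ and $S\equiv\{j\in M\mid\bar p_j<\lambda p_j\}$.*

(a) *If $d\in\mathcal N$, $\bar\theta\le\theta$, $z$ attains $c(p,\theta)$ and $\bar z$ attains $c(\bar p,\bar\theta)$, then*

$$\sum_{j\in S}p_j(\bar z_j-z_j)\ge0.\tag{6}$$

(b) *If $d\in\mathcal G$, $z$ attains $\varphi(p,\omega)$ and $\bar z$ attains $\varphi(\bar p,\bar\omega)$, then*

$$(\bar p-p)_+\cdot(\bar z-z)+(\bar\omega-\omega)_+\big(d(\bar z)-d(z)\big)\le0.\tag{7}$$

*If in addition $\bar\omega\ge\lambda\omega$ or $d(\bar z)\le d(z)$, then (6) holds.*

## 4 Allocation-monotonicity under simultaneous budget increases

We consider games that satisfy one of two assumptions:

- **(A)** There is a single attack, and $d_i\in\mathcal N$ for all $i\in N$.
- **(B)** $\mathcal W$ is any set of the form (2), and $d_i\in\mathcal G$ for all $i\in N$.

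The model of Golany et al. (2012) satisfies both.

**Theorem 1** *Assume (A) or (B). Let $0\le C\le\bar C$ with $C\ne\bar C$, let $x^*\in E(C)$, and let $\bar x$ be the point of $E(\bar C)$ nearest to $x^*$ in the Euclidean norm.*

(a) *There is a resource $q$ with*

$$\bar C_q>C_q\quad\text{and}\quad\bar x_{iq}\ge x^*_{iq}\ \text{ for all }i\in N.\tag{8}$$

*In particular, the game is weakly monotone.*

*Further, under (A), for every price vector $p$ of $x^*$:*

(b) *There is an ordering $j_1,\dots,j_m$ of $M$ such that $q=j_1$ satisfies (8) and*

$$\sum_{h=1}^kp_{j_h}\big(\bar x_{ij_h}-x^*_{ij_h}\big)\ge0\quad\text{for all }i\in N\text{ and }k=1,\dots,m.\tag{9}$$

(c) *For every $j\in M$,*

$$p_j\sum_{i\in N}\big(x^*_{ij}-\bar x_{ij}\big)_+\le p\cdot(\bar C-C).\tag{10}$$

*Proof* A resource with $\bar C_j=0$ is unused under both budgets. By Proposition 1(d) we may delete it, restrict $p$ to the other resources, and place it last in the ordering. So assume $\bar C>0$. If $x^*$ has no price vector, then $C_q=0$ for some $q$, this $q$ satisfies (8), and nothing remains to be proved. Otherwise, fix $p$ and $w$ that satisfy (4) for $x^*$, with $(x^*,w)$ a Nash equilibrium.

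*Step 1: A penalized game.* For $\epsilon>0$, the function $U(x,w')+\frac\epsilon2\|x-x^*\|^2$ has a saddle point $(y,\bar w)$ on $\mathcal X(\bar C)\times\mathcal W$. Then $y$ minimizes $\Psi(x)+\frac\epsilon2\|x-x^*\|^2$ over $\mathcal X(\bar C)$. Comparison with $\bar x$ gives

$$\|y-x^*\|\le\|\bar x-x^*\|\quad\text{and}\quad\Psi(y)\le\Psi(\bar x)+\tfrac\epsilon2\|\bar x-x^*\|^2 .$$

As $\epsilon\to0$, every limit point of $y$ therefore lies in $E(\bar C)$ and is no farther from $x^*$ than $\bar x$ is. Hence $y\to\bar x$, as usual in Tikhonov regularization. There are finitely many resources and orderings, so it suffices to prove (a) and (b) with $y$ in place of $\bar x$, for each fixed $\epsilon$.

Put $\Delta\equiv y-x^*$, $D_j\equiv\sum_i\Delta_{ij}$, $v_i\equiv d_i(x_i^*)$ and $\bar v_i\equiv d_i(y_i)$. We may assume $\Delta\ne0$. Note that $w$ maximizes $w'\cdot v$ and $\bar w$ maximizes $w'\cdot\bar v$ over $w'\in\mathcal W$.

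Since $\bar C>0$, the defender's penalized problem against $\bar w$ has budget multipliers $\bar p\ge0$. Replacing the differentiable penalty by its linearization at $y$ shows that

$$y_i\in\operatorname*{argmin}_{z\ge0}\{p^i\cdot z+\bar w_id_i(z)\},\quad\text{where }p^i\equiv\bar p+\epsilon\Delta_i.\tag{11}$$

As $d_i$ is bounded, (11) forces $p^i\ge0$. If $\bar p_j>0$, then $y$ exhausts $\bar C_j\ge C_j$. In particular,

$$\bar p_j>p_j\quad\text{implies}\quad D_j\ge0.\tag{12}$$

*Step 2: An inequality for each site.* Let $S_i(\lambda)\equiv\{j\mid p^i_j<\lambda p_j\}$. We claim that

$$\sum_{j\in S_i(\lambda)}p_j\Delta_{ij}\ge0\quad\text{for all }i\in N,\tag{13}$$

for every $\lambda\ge0$ under (A), and for every $\lambda\in[0,1]$ under (B).

Under (A), let $\theta\equiv\max_iv_i=\Psi(x^*)$ and $\bar\theta\equiv\max_i\bar v_i=\Psi(y)$. Then $\bar\theta\le\theta$, because $x^*\in\mathcal X(\bar C)$ incurs no penalty. Since $w_i>0$ implies $v_i=\theta$, condition (4) gives, for every $z$ with $d_i(z)\le\theta$,

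$$p\cdot z\ge p\cdot x_i^*+w_i\big(v_i-d_i(z)\big)\ge p\cdot x_i^* .$$

So $x^*_i$ attains $c_i(p,\theta)$. In the same way, (11) shows that $y_i$ attains $c_i(p^i,\bar\theta)$. Lemma 1(a) now yields (13).

Under (B), we first show that

$$\bar w_i<w_i\quad\text{implies}\quad\bar v_i\le v_i.\tag{14}$$

Suppose that $\bar w_i<w_i$ and $\bar v_i>v_i$. Then $\bar w_i<u_i$ and $\bar v_i>0$, so optimality of $\bar w$ requires $\bar w(N)=W\ge w(N)$. Hence some site $k$ has $\bar w_k>w_k$.

Consider any such $k$. In $\bar w$ it is feasible to shift a small weight from $k$ to $i$, so $\bar v_k\ge\bar v_i$. In $w$ it is feasible to shift a small weight from $i$ to $k$, so $v_i\ge v_k$. Thus $\bar v_k>v_k$ for every such $k$, and

$$\sum_{k\in N}(\bar w_k-w_k)_+(\bar v_k-v_k)>0 .$$

Moreover, $(s+\epsilon t)_+t\ge s_+t$ for all real $s$ and $t$. Together with (12), this gives

$$\sum_{k\in N}(p^k-p)_+\cdot\Delta_k\ge\sum_{j\in M}(\bar p_j-p_j)_+D_j\ge0 .$$

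By (4) and (11), inequality (7) applies at each site, and its sum over the sites contradicts the last two displays. This proves (14). For $\lambda\le1$, each site therefore has $\bar w_i\ge\lambda w_i$ or $\bar v_i\le v_i$, and Lemma 1(b) yields (13).

*Step 3: An ordering common to all sites.* List the resources with $p_j>0$ in increasing order of $\bar p_j/p_j$, breaking ties arbitrarily, and then those with $p_j=0$. Let $S$ be an initial segment whose last member has a positive price and ratio $\lambda$. Then $\bar p_j\le\lambda p_j$ for $j\in S$, and $\bar p_j\ge\lambda p_j$ for $j\notin S$. We make two observations:

(i) If $j\in S_i(\lambda)\setminus S$, then $p^i_j<\lambda p_j\le\bar p_j$, so $\Delta_{ij}<0$.

(ii) If $j\in S\setminus S_i(\lambda)$, then $p^i_j\ge\lambda p_j\ge\bar p_j$, so $\Delta_{ij}\ge0$.

Consequently, whenever (13) holds for this $\lambda$,

$$\sum_{j\in S}p_j\Delta_{ij}\ge\sum_{j\in S_i(\lambda)}p_j\Delta_{ij}\ge0\quad\text{for all }i\in N.\tag{15}$$

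*Step 4: The first resource whose allocation changes.* Compare $x_i^*$ with $y_i$ in both (4) and (11), and add the two inequalities:

$$(p^i-p)\cdot\Delta_i+(\bar w_i-w_i)(\bar v_i-v_i)\le0 .$$

Optimality of $w$ and $\bar w$ gives $(\bar w-w)\cdot(\bar v-v)\ge0$. Summing over the sites, we obtain

$$\sum_{j\in M}(\bar p_j-p_j)D_j\le-\epsilon\|\Delta\|^2<0 .$$

By (12), some resource $j$ has $\bar p_j<p_j$ and $D_j>0$.

Let $q$ be the first resource in the list whose column of $\Delta$ is nonzero. It comes no later than $j$, so $p_q>0$ and $\bar p_q/p_q<1$. Thus (15) applies, under either assumption, to the segment ending at $q$, and it reads $p_q\Delta_{iq}\ge0$ for all $i$. As the column is nonzero, $D_q>0$. As $p_q>0$, the allocation $x^*$ exhausts $C_q$, so $\bar C_q\ge C_q+D_q>C_q$. This proves (a).

Under (A), the left side of (15) is nonnegative for every initial segment, since resources with zero price contribute nothing. The resources preceding $q$ have zero columns and can be moved to the end of the list. This proves (b).

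*Step 5: The bound.* Let $j=j_k$. Applying (9) to the first $k$ and the first $k-1$ resources gives

$$p_j(x^*_{ij}-\bar x_{ij})_+\le\sum_{h<k}p_{j_h}(\bar x_{ij_h}-x^*_{ij_h}).$$

By (4), the sum of the right side over $i$ is at most $\sum_{h<k}p_{j_h}(\bar C_{j_h}-C_{j_h})\le p\cdot(\bar C-C)$. This proves (c). □

For linear damage functions, $\bar x$ is found by solving one linear program and one convex quadratic program. The next example shows that parts (a) and (c) are sharp for every $m\ge2$, already in the original model.

*Example 2* Consider a single attack on $m+1$ sites, with $K\ge1$ and

$$d_1(z)=(3-z_1)_+,\quad d_i(z)=(4-z_{i-1}-z_i)_+\ \ (2\le i\le m),\quad d_{m+1}(z)=\Big(2+\frac{1-z_m}K\Big)_+ .$$

Let the budgets be $2+\delta_j$, where $\delta\ge0$ and $\delta(M)\le1$, and put $s\equiv\delta(M)/(m+K)$. Consider the allocation

$$x_{jj}=1+js-\sum_{h<j}\delta_h,\qquad x_{j+1,j}=1-js+\sum_{h\le j}\delta_h\qquad(j\in M),$$

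with all other entries zero. It gives every site damage $2-s$. Against $w=(1,\dots,1,K)/(m+K)$, each unit of a resource that reduces damage lowers the payoff by $1/(m+K)$. So $(x,w)$ is a Nash equilibrium, with prices $p_j=1/(m+K)$. Every equilibrium allocation must waste nothing and, since $w>0$, must equalize the damages. These conditions determine $x$ uniquely.

Now pass from $\delta=0$ to some $\delta>0$ with $\delta(M)=1$. For large $K$, every resource $j\ge2$ is withdrawn from site $j$, although all budgets have increased. The amount withdrawn is $\sum_{h<j}\delta_h-js$. As $\delta_1\to1$ and $K\to\infty$, it tends to $1=p\cdot\delta/p_j$. Thus (10) is asymptotically tight for $m-1$ resources at once.

## 5 Limits of allocation-monotonicity

This section shows that even weak monotonicity can fail once the assumptions of Theorem 1 are relaxed. We use the following standard type of criterion, whose proof is included in Appendix D.

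**Lemma 2** *Let $d$ be a damage function.*

(a) *If $d\notin\mathcal N$, there are $q\in M$, prices $0<p\le\bar p$ with $p_q=\bar p_q$, levels $\bar\theta<\theta$ in $\Theta$, and a bundle $z$ attaining $c(p,\theta)$, such that every $\bar z$ attaining $c(\bar p,\bar\theta)$ has $\bar z_q<z_q$.*

(b) *If $d\notin\mathcal G$, the same holds with $\varphi(p,\omega)$ and $\varphi(\bar p,\bar\omega)$ in place of $c(p,\theta)$ and $c(\bar p,\bar\theta)$, for some $0<\omega<\bar\omega$.*

**Theorem 2** *Let $d$ be a damage function, and consider three-site games in which $d_1=d$ while $d_2$ and $d_3$ are linear.*

(a) *All such games with a single attack are weakly monotone if and only if $d\in\mathcal N$.*

(b) *All such games with $\ell=(1,0,0)$, $u=(1,1,1)$ and $W=2$ are weakly monotone if and only if $d\in\mathcal G$.*

*Proof* Sufficiency follows from Theorem 1 and Proposition 1. For necessity, take the data supplied by Lemma 2, and fix a bundle $\bar z$ that attains the second infimum. Note that $z\ne0$. In both parts we use $C\equiv z+\bar z$, $\bar C\equiv C+\alpha e_q$, and the allocations

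$$x^*\equiv(z,\bar z,0)\in\mathcal X(C)\quad\text{and}\quad x'\equiv(\bar z,\alpha e_q,z)\in\mathcal X(\bar C),$$

for a suitable $\alpha>0$. We show that $x^*\in E(C)$, and that $y_1$ attains the second infimum for every $y\in E(\bar C)$. Then $y_{1q}<x^*_{1q}$ for all such $y$, so the game is not weakly monotone.

(a): Let $\alpha\equiv(\theta-\bar\theta+p\cdot\bar z)/p_q$ and

$$d_2(\zeta)\equiv(\theta+p\cdot\bar z-p\cdot\zeta)_+,\qquad d_3(\zeta)\equiv\Big(\theta-(\theta-\bar\theta)\frac{\bar p\cdot\zeta}{\bar p\cdot z}\Big)_+ .$$

Then $\Psi(x^*)=\theta$. An allocation $y$ with $\Psi(y)<\theta$ has $p\cdot y_1\ge p\cdot z$ and $p\cdot y_2>p\cdot\bar z$, so it is not in $\mathcal X(C)$. Hence $x^*\in E(C)$.

Next, $\Psi(x')=\bar\theta$, so every $y\in E(\bar C)$ has all damages at most $\bar\theta$. This implies

$$\bar p\cdot y_2\ge p\cdot y_2\ge\alpha p_q=\alpha\bar p_q\quad\text{and}\quad\bar p\cdot y_3\ge\bar p\cdot z .$$

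The budgets then leave $\bar p\cdot y_1\le\bar p\cdot\bar z$. As $d(y_1)\le\bar\theta$, the bundle $y_1$ attains $c(\bar p,\bar\theta)$.

(b): Here $\Psi(y)=d(y_1)+\max\{d_2(y_2),d_3(y_3)\}$. Put $P\equiv p/\omega$, $\bar P\equiv\bar p/\bar\omega$ and $\gamma\equiv\omega/\bar\omega<1$. Then $\bar P\ge\gamma P$, with equality in coordinate $q$. Let $t\equiv\bar P\cdot z/(1-\gamma)$, $\alpha\equiv(t+P\cdot\bar z)/P_q$, and

$$d_2(\zeta)\equiv(t+P\cdot\bar z-P\cdot\zeta)_+,\qquad d_3(\zeta)\equiv\Big(t-\frac{\bar P\cdot\zeta}{1-\gamma}\Big)_+ .$$

For $y\in\mathcal X(C)$, the budgets and the choice of $z$ give

$$\Psi(y)\ge d(y_1)+t+P\cdot(\bar z-y_2)\ge d(y_1)+t+P\cdot(y_1-z)\ge d(z)+t=\Psi(x^*).$$

Hence $x^*\in E(C)$. For $y\in E(\bar C)$,

$$\begin{aligned}d(\bar z)=\Psi(x')\ge\Psi(y)&\ge d(y_1)+\gamma d_2(y_2)+(1-\gamma)d_3(y_3)\\&\ge d(y_1)+\alpha\bar P_q+\bar P\cdot(z-y_2-y_3)\\&\ge d(y_1)+\bar P\cdot(y_1-\bar z).\end{aligned}$$

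So $y_1$ attains $\varphi(\bar p,\bar\omega)$. □

*Remark* The failure in part (b) also occurs against two ordinary teams ($\ell=0$) once the constant $t$ is added to $d$. The loss is then the sum of the two largest damages. It is at least $d_1+\max\{d_2,d_3\}$, with equality at $x^*$ and $x'$, so the same inequalities apply.

We turn to the attacker. Restrictions on which teams can reach which sites lead to a *polymatroid*

$$\mathcal W=\{w\in\mathbb R^n_\oplus\mid w(S)\le r(S)\text{ for all }S\subseteq N\},\tag{16}$$

where $r$ is a weakly increasing submodular set function with $r(\emptyset)=0$. Its maximal vectors form the *base polytope* $B\equiv\{w\in\mathcal W\mid w(N)=r(N)\}$. The next result shows that monotonicity requires $B$ to be described by individual bounds and one total. The construction in its proof adapts the two-sector effect of Rybczynski (1955).

**Theorem 3** *Let $\mathcal W$ be given by (16), and put $u_i\equiv r(\{i\})$, $\ell_i\equiv r(N)-r(N\setminus\{i\})$ and $W\equiv r(N)$. The following are equivalent:*

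(a) *$r(S)=\min\{u(S),\,W-\ell(N\setminus S)\}$ for all $S\subseteq N$.*

(b) *The conclusion of Theorem 1(a) holds for every $m$ and all damage functions in $\mathcal G$.*

(c) *The game is weakly monotone for $m=2$ and all linear damage functions.*

*Proof* We use facts (P1)–(P3) of Appendix A. Under (a), fact (P1) gives $B=\{w\mid\ell\le w\le u,\ w(N)=W\}$. Thus the sets (16) and (2) have the same maximal vectors. As damages are nonnegative, they define the same function $\Psi$, and Theorem 1 yields (b). Clearly (b) implies (c).

Suppose that (a) fails. By (P1), $r(S)$ never exceeds the minimum in (a). So some $S$ has $r(S)<u(S)$ and $W-r(S)>\ell(N\setminus S)$. By (P2), the face $\{w\in B\mid w(S)=r(S)\}$ is a product of two base polytopes. By (P1), coordinate $i$ has maximum $u_i$ on the first factor, for $i\in S$, and minimum $\ell_i$ on the second, for $i\notin S$. The two strict inequalities therefore show that neither factor is a single point.

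Take an edge of each factor. By (P3), after renumbering the sites, their product is a rectangular face $F$ of $B$ with directions $e_1-e_2$ and $e_3-e_4$. Choose $w$ in the relative interior of $F$ with $w_1w_4\ne w_2w_3$. Then $w_1,\dots,w_4>0$. Choose a vector $b$ whose set of maximizers over $B$ is $F$. Then $b_1=b_2$ and $b_3=b_4$, and after adding a constant to all coordinates we have $b>0$. Define

$$d_i(z)\equiv\begin{cases}(b_i-z_1/w_i)_+&i=1,3,\\(b_i-z_2/w_i)_+&i=2,4,\\b_i&i>4.\end{cases}$$

For small $s,s'>0$, let $C\equiv(w_1s+w_3s',\ w_2s+w_4s')$, and let $x$ have the nonzero entries

$$x_{11}=w_1s,\quad x_{22}=w_2s,\quad x_{31}=w_3s',\quad x_{42}=w_4s'.\tag{17}$$

The damage vector is $b-s(e_1+e_2)-s'(e_3+e_4)>0$. It differs from $b$ by a small linear functional that is constant on $F$, so $w$ is a best response to $x$. Also, $U(y,w)\ge w\cdot b-C_1-C_2$ for all $y\in\mathcal X(C)$, with equality at $x$. So $(x,w)$ is a Nash equilibrium.

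For any $y\in E(C)$, the pair $(y,w)$ is a Nash equilibrium too. Hence $y$ attains the same bound, which means that it exhausts both budgets, uses only the four entries in (17), and overprotects no site. Since $w$ is a best response in the relative interior of $F$, sites 1 and 2 have equal damage under $y$, and so do sites 3 and 4. Thus $y$ has the form (17) for some pair of parameters. As $w_1w_4\ne w_2w_3$, the budgets determine this pair, and $E(C)=\{x\}$.

Finally, move $(s,s')$ slightly in the direction $\pm(w_4,-w_2)$, with the sign chosen so that $C_1$ increases. Then $C_2$ is unchanged, while one of $x_{11}$ and $x_{31}$ decreases. So (c) fails. □

For instance, with linear damage, two teams that may strike any two of four sites give a weakly monotone game. If each team is confined to its own pair of sites, weak monotonicity can fail.

## 6 Concluding remarks and future research

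Under (A) or (B), a defender whose budgets grow can follow a simple rule: move to the nearest equilibrium allocation. At least one of the increased resources is then only added to. Under (A), the value withdrawn of every resource is also bounded, independently of the number of sites. Theorems 2 and 3 show that the guarantee rests on substitutability within each site and, for polymatroid attackers, on a single budget linking the sites.

Several questions remain open. Parts (b) and (c) of Theorem 1 are proved only for a single attack, and a bound on relocation under multiple attacks would be useful. Theorem 3 does not classify action sets that are not polymatroids. We have also not treated non-zero-sum games, or a defender who weighs relocation costs against damage over several periods.

## Appendix A: Standard results on supermodular functions and polymatroids

The following facts can be found in Topkis (1998, Sects. 2.6–2.7).

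(T1) A real function on a finite product of intervals is supermodular if and only if it has increasing differences in every pair of variables.

(T2) If $F(\pi,\mu)$ is supermodular on a product of intervals, then $\sup_\mu F(\pi,\mu)$, when finite, is supermodular in $\pi$.

For the base polytope $B$ of a polymatroid (16), the following can be found in Fujishige (2005, Chap. II).

(P1) $B$ is nonempty and $\max_{w\in B}w(S)=r(S)$ for all $S$. In particular, $w_i$ has maximum $r(\{i\})$ and minimum $r(N)-r(N\setminus\{i\})$ on $B$.

(P2) The face $\{w\in B\mid w(S)=r(S)\}$ is the product of the base polytopes of $T\mapsto r(T)$ on $S$ and of $T\mapsto r(S\cup T)-r(S)$ on $N\setminus S$.

(P3) Every edge of $B$ is parallel to some $e_i-e_k$.

## Appendix B: Proof of Proposition 1

*Proof* Add $\eta>0$ to every price and to $\omega$. As $\eta\downarrow0$, the infima in (5) decrease to their original values. Hence it always suffices to verify supermodularity for $p>0$ and $\omega>0$.

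(a): We first show that an infimum $\psi$ of homogeneous linear functions of two variables, if finite on $\mathbb R^2_\oplus$, is supermodular there. For $0\le s<s'$ and $0\le t<t'$, the numbers

$$\alpha\equiv\frac{t(s'-s)}{s't'-st}\quad\text{and}\quad\beta\equiv\frac{s(t'-t)}{s't'-st}$$

lie in $[0,1]$ and satisfy

$$(s,t)=\alpha(s,t')+\beta(s',t),\qquad(s',t')=(1-\alpha)(s,t')+(1-\beta)(s',t).$$

Since $\psi$ is superadditive and positively homogeneous, $\psi(s,t)+\psi(s',t')\ge\psi(s,t')+\psi(s',t)$.

If all $g_j$ vanish, then $d$ is constant and the claim is trivial. Otherwise, let $\varphi_K$ be defined as $\varphi$ but with $z\in[0,K]^m$, where $K$ is large enough that $\sum_jg_j(K)>0$. Then $\varphi_K$ is the infimum of $p\cdot z+\omega f(\xi)$ over $z\in[0,K]^m$ and $\xi\ge0$, subject to $\xi\le\sum_jg_j(z_j)$. This constraint satisfies Slater's condition, so

$$\varphi_K(p,\omega)=\max_{\mu\ge0}\Big\{\inf_{\xi\ge0}[\omega f(\xi)+\mu\xi]+\sum_{j\in M}\min_{0\le s\le K}[p_js-\mu g_j(s)]\Big\}.$$

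Each term is supermodular by the first paragraph. By (T2), so is $\varphi_K$, and hence so is its limit $\varphi$ as $K\to\infty$.

(b): Fix $p>0$ and set $c(p,\theta)=+\infty$ for $\theta\notin\Theta$. Then $c(p,\cdot)$ is convex and weakly decreasing. It is lower semicontinuous, because $d$ is continuous and the bundles of bounded cost form a compact set. Further, $\inf_\theta\{c(p,\theta)+\omega\theta\}$ equals $\varphi(p,\omega)$ for $\omega\ge0$ and $-\infty$ for $\omega<0$. Conjugate duality gives

$$c(p,\theta)=\sup_{\omega\ge0}\{\varphi(p,\omega)-\omega\theta\}.$$

If $d\in\mathcal G$, the expression in braces is supermodular in $(p,\omega,-\theta)$, and (T2) applies.

(c): The function $c$ of the maximum is the sum of the functions $c$ of its members.

(d): Fix positive prices for the remaining resources and, in the case of $c$, a level $\theta$ attainable without resource $j$. As $p_j\to\infty$, the minimizers in (5) stay bounded and their $j$th coordinates tend to zero. By continuity of $d$, the values of $c$ and $\varphi$ converge to those of the restricted function. Supermodularity is preserved in the limit. □

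## Appendix C: Proof of Lemma 1

*Proof* Let $A,\bar A\subseteq\mathbb R^k_\oplus$ be nonempty. For $\pi\ge0$, put $\sigma(\pi)\equiv\inf_{v\in A}\pi\cdot v$ and $\bar\sigma(\pi)\equiv\inf_{v\in\bar A}\pi\cdot v$. Suppose that $\sigma$ is supermodular and that

$$\sigma(\pi\wedge\pi')+\bar\sigma(\pi\vee\pi')\ge\sigma(\pi)+\bar\sigma(\pi')\quad\text{for all }\pi,\pi'\ge0.\tag{18}$$

Let $v\in A$ attain $\sigma(\pi)$, let $\bar v\in\bar A$ attain $\bar\sigma(\bar\pi)$, and let $J\equiv\{j\mid\bar\pi_j<\lambda\pi_j\}$. Write $\pi=\pi^J+\pi^T$, where the two terms are supported on $J$ and on its complement $T$. We claim that

$$\pi^J\cdot(\bar v-v)\ge0.\tag{19}$$

Let $\rho\equiv\bar\pi\wedge\lambda\pi$, and choose $\eta>0$ with $\rho+\eta\pi^J\le\lambda\pi$. The vectors $\rho+\eta\pi^J$ and $\bar\pi$ have minimum $\rho$ and maximum $\bar\pi+\eta\pi^J$. So (18) gives

$$\sigma(\rho+\eta\pi^J)-\sigma(\rho)\le\bar\sigma(\bar\pi+\eta\pi^J)-\bar\sigma(\bar\pi)\le\eta\,\pi^J\cdot\bar v .$$

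The vectors $\rho+\eta\pi$ and $\lambda\pi$ have minimum $\rho+\eta\pi^J$ and maximum $\lambda\pi+\eta\pi^T$. Since $v$ attains $\sigma(\lambda\pi)$, supermodularity gives

$$\sigma(\rho+\eta\pi)-\sigma(\rho+\eta\pi^J)\le\sigma(\lambda\pi+\eta\pi^T)-\sigma(\lambda\pi)\le\eta\,\pi^T\cdot v .$$

The left sides add up to $\sigma(\rho+\eta\pi)-\sigma(\rho)$, which is at least $\eta\sigma(\pi)=\eta\,\pi\cdot v$ by superadditivity. This proves (19).

(a): Take $A=\{\zeta\mid d(\zeta)\le\theta\}$ and $\bar A=\{\zeta\mid d(\zeta)\le\bar\theta\}$. The hypotheses hold because $d\in\mathcal N$ and $\bar\theta\le\theta$, and (19) is (6).

(b): Let $A=\bar A$ be the graph of $d$, so that $\sigma=\bar\sigma=\varphi$. Take $\pi=(p,\omega)$, $\bar\pi=(\bar p,\bar\omega)$, $v=(z,d(z))$ and $\bar v=(\bar z,d(\bar z))$. Supermodularity gives

$$\pi\cdot v+\bar\pi\cdot\bar v\le\varphi(\pi\vee\bar\pi)+\varphi(\pi\wedge\bar\pi)\le(\pi\vee\bar\pi)\cdot v+(\pi\wedge\bar\pi)\cdot\bar v,$$

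which rearranges to (7). If $\bar\omega\ge\lambda\omega$, then (19) is (6). Otherwise (19) contains the additional term $\omega(d(\bar z)-d(z))$, and it implies (6) when $d(\bar z)\le d(z)$. □

## Appendix D: Proof of Lemma 2

*Proof* Let $G(p,\tau)$ denote $c(p,-\tau)$, with $-\tau\in\Theta$, in part (a), and $\varphi(p,\tau)$, with $\tau>0$, in part (b). Suppose that the asserted data do not exist. We show that $G$ is supermodular.

The function $G$ is concave in $p_q$. Where its partial derivative exists, it equals $z_q$ for every minimizer $z$, because each minimizer is a supergradient. Let $0<p\le\bar p$, $p_q=\bar p_q$ and $\tau<\bar\tau$. By our supposition,

$$\frac{\partial G}{\partial p_q}(p+se_q,\tau)\le\frac{\partial G}{\partial p_q}(\bar p+se_q,\bar\tau)$$

for all but countably many $s\ge0$. Integration gives

$$G(p+se_q,\tau)-G(p,\tau)\le G(\bar p+se_q,\bar\tau)-G(\bar p,\bar\tau)\quad\text{for all }s\ge0 .$$

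The function $G$ is left-continuous in $\tau$. For $c$ this follows from monotonicity and lower semicontinuity (see Appendix B), and for $\varphi$ from concavity. So the inequality also holds for $\tau=\bar\tau$. Every pair of variables includes a price, so $G$ has increasing differences in every pair. By (T1) and the first paragraph of Appendix B, $d\in\mathcal N$ in part (a) and $d\in\mathcal G$ in part (b), a contradiction. □
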